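# Stochastic comparability hides one bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficient of separation $\Lambda(Y|\mathbf X)$ vanishes exactly when $Y$ is stochastically comparable relative to $\mathbf X$, a property much weaker than independence. We ask how much such a predictor can still reveal about the response. For continuous $Y$, we show that the atoms of almost every conditional distribution split into two groups with equal sums of squared masses, and that every such list of masses occurs. For arbitrary values of $\Lambda$, the conditional entropy in bits and the Markov product $(Y,Y')$ satisfy
$$H(Y|\mathbf X)\ge 1-\sqrt\Lambda,\qquad \mathbb P(Y=Y')\le \frac{1+\sqrt\Lambda}{2}.$$
At every level of $\Lambda$, both bounds are attained by exactly one copula of $(Y,Y')$. The probability of guessing $Y$ obeys a different law, with an unavoidable logarithmic factor. Without any continuity assumption, stochastic comparability keeps Pearson's correlation ratio and Azadkia and Chatterjee's $\xi$ below $1/2$, and this constant is optimal.

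## 1 Introduction

A measure of directed dependence that can vanish without independence overlooks certain relations between predictors and response, and it matters how strong these relations can be. We answer this question for the coefficient of separation.

Throughout, the predictor vector $\mathbf X$ and the real response $Y$ are non-degenerate, and $\kappa:=\mathbb P^{Y|\mathbf X}$. A star marks quantities computed from an independent copy $(\mathbf X^*,Y^*)$. We call $Y$ *continuous* if its distribution function $F_Y$ is continuous. Three kinds of objects are involved:

1. The *coefficient of separation* [6] is built from
$$W:=\omega(\kappa,\kappa^*),\qquad \omega(\mu,\nu):=\int \operatorname{sgn}(z-y)\,\mathrm d(\mu\otimes\nu)(y,z),$$
where $(1+\omega)/2$ is the relative effect of two distributions. It is defined by
$$\Lambda=\Lambda(Y|\mathbf X):=\frac{\tau}{1-\mathbb P(\mathbf X=\mathbf X^*)},\qquad \tau:=\mathbb E(W^2),$$
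so that $0\le\tau\le\Lambda\le1$. The response is *stochastically comparable* relative to $\mathbf X$ if $W=0$ almost surely, that is, if $\Lambda=0$.

2. The *Markov product* [4] is the pair $(Y,Y')$ obtained by drawing twice, independently, from $\kappa$. Its probability of concordance minus its probability of discordance is $\tau$ [6, Theorem 2.14]. Moreover, $Y$ is almost surely a function of $\mathbf X$ (*perfect dependence*) if and only if $\mathbb P(Y=Y')=1$ [5, Theorem 3.1].

3. We measure *predictability* by $\mathbb P(Y=Y')$, by the hit probabilities $\mathbb P(Y=f(\mathbf X))$, and by the correlation ratio and the coefficient of [2],
$$R^2(Y|\mathbf X):=\frac{\operatorname{Var}(\mathbb E(Y|\mathbf X))}{\operatorname{Var}(Y)},\qquad \xi(Y|\mathbf X):=\frac{\int\operatorname{Var}(\mathbb P(Y\ge y|\mathbf X))\,\mathrm d\mathbb P^Y(y)}{\int\operatorname{Var}(\mathbf 1_{\{Y\ge y\}})\,\mathrm d\mathbb P^Y(y)}.$$
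We also use the conditional entropy $H(Y|\mathbf X):=\mathbb E(H(\kappa))$. Here $H(\nu):=-\sum_y\nu(\{y\})\log_2\nu(\{y\})$ for discrete $\nu$, and $H(\nu):=\infty$ otherwise.

Fuchs and Limbach [5] describe the maximum value of $\Lambda$ by an ordinal sum structure of the Markov product. For the minimum value, they obtain the equality of the probabilities of concordance and discordance. Their Example 2.6 shows that this equality is compatible with strong dependence. Up to an affine map, it reads
$$Y\sim\mathcal U(-1,1),\qquad X=|Y|. \tag{1}$$
Here $\Lambda=0$, although $X$ reveals everything about $Y$ except its sign. Can a stochastically comparable predictor reveal even more?

For continuous $Y$ it cannot, and we determine exactly how the missing bit can be traded against $\Lambda$. The extremal models form a path from (1) to perfect dependence. Table 1 collects the results.

**Table 1.** Constraints that the coefficient of separation places on predictability.

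| Random vector $(\mathbf X,Y)$ | Consequence | Reference |
|---|---|---|
| $\Lambda=0$, $Y$ continuous | The atoms of $\kappa$ satisfy $\sum_i\pm p_i^2=0$ | Theorems 2.1, 2.2 |
| $\Lambda=0$ | $R^2<1/2$ and $\xi<1/2$ | Theorem 2.3 |
| $\Lambda=0$, $Y$ has $n$ values | The Markov product has rank at most $\lceil n/2\rceil$ | Theorem 2.4 |
| $Y$ continuous | $H(Y\vert\mathbf X)\ge1-\sqrt\Lambda$ and $\mathbb P(Y=Y')\le(1+\sqrt\Lambda)/2$ | Theorems 3.1, 3.2 |
| $Y$ continuous | $\mathbb P(Y=f(\mathbf X))\le 1/2+6\sqrt{\Lambda\ln(e/\Lambda)}$ | Theorem 3.3 |

The closest earlier bounds come from inequalities valid for all copulas, applied to the Markov product; see [1] for this approach to $\xi$ and the rank version of $R^2$. For continuous $Y$, $\xi$ is Spearman's footrule $\phi$ of $(Y,Y')$ [4], so the inequality $\tau\ge(4\phi-1)/3$ of [8] gives $\xi\le(1+3\Lambda)/4$.

This approach cannot produce our bound on $\delta:=\mathbb P(Y=Y')$. For general copulas one only has $\tau\ge2\delta^2-1$. Equality holds for the pair that keeps $V\sim\mathcal U(-1,1)$ when $|V|\le\delta$ and reflects it otherwise. Thus $\tau=0$ permits $\delta=1/\sqrt2$, and the value $1/2$ depends on conditional independence.

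Two elementary devices are borrowed from the study of dice. Bounding a winning probability by a product of two tail probabilities is standard for nontransitive random variables; see, e.g., [10]. Numbering faces back and forth is a familiar way of making dice pairwise fair; cf. [3].

## 2 Minimum value constraints on predictability

We begin with the atoms of the conditional distributions. The *profile* of a distribution is the list $p_1\ge p_2\ge\dots\ge0$ of the masses of its atoms, padded with zeros. We call a profile *balanced* if
$$\sum_{i\ge1}\sigma_i\,p_i^2=0\qquad\text{for some signs }\sigma_i\in\{-1,1\}.$$

**Theorem 2.1 (Characterizing the atoms).**

(i) *If $Y$ is continuous and stochastically comparable relative to $\mathbf X$, then the profile of $\kappa$ is almost surely balanced. In particular, $\mathbb P(Y=f(\mathbf X)\,|\,\mathbf X)\le1/2$ almost surely for every measurable $f$.*

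(ii) *For every balanced profile there is a vector $(X,Y)$ as in* (i) *for which $\kappa$ has this profile almost surely.*

*Proof.* (i) List the atoms $y_i(\nu)$ of a distribution $\nu$ by decreasing mass $p_i(\nu)$, and from left to right among equal masses. Put $y_i=p_i=0$ once the atoms are exhausted. With the weak topology in the first coordinate,
$$T(\nu):=\big(\nu,(p_i(\nu))_i,(y_i(\nu))_i\big)$$
is a Borel map into a separable metrizable product space.

Let $Q$ be the law of $\kappa$. Then $Q$-almost every $\nu$ has three properties:

- every neighbourhood of $T(\nu)$ contains $T(\kappa^*)$ with positive probability;
- $\omega(\nu,\kappa^*)=0$ almost surely;
- $\kappa^*$ almost surely shares no atom with $\nu$.

The second follows from Fubini's theorem, and the third from $\mathbb E(\kappa^*(\{y\}))=\mathbb P(Y=y)=0$.

Fix such a $\nu$, with atoms $y_i$ and masses $p_i$. There are distributions $\nu_n$, with atoms $y_{n,i}$ and masses $p_{n,i}$, such that $T(\nu_n)\to T(\nu)$, $\omega(\nu,\nu_n)=0$, and $\nu_n$ shares no atom with $\nu$. Along a diagonal subsequence,
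$$\operatorname{sgn}(y_{n,i}-y_i)\to\sigma_i\in\{-1,1\}\qquad\text{whenever }p_i>0.$$
Put $\sigma_i:=1$ for the other indices.

For fixed $m$, the nonnegative measures
$$\gamma_n:=\nu\otimes\nu_n-\sum_{i\le m}p_i\,p_{n,i}\,\delta_{(y_i,y_{n,i})}$$
converge weakly to $\gamma:=\nu\otimes\nu-\sum_{i\le m}p_i^2\,\delta_{(y_i,y_i)}$. The measure $\gamma$ is symmetric and gives mass $\sum_{i>m}p_i^2$ to the diagonal. Hence $\omega(\nu,\nu_n)=0$ and the portmanteau theorem yield
$$\Big|\sum_{i\le m}\sigma_ip_i^2\Big|=\lim_{n\to\infty}\Big|\int\operatorname{sgn}(z-y)\,\mathrm d\gamma_n(y,z)\Big|\le\sum_{i>m}p_i^2 .$$
Letting $m\to\infty$ shows that the profile is balanced. It follows that $p_1^2\le\sum_{i\ge2}p_i^2\le(1-p_1)^2$, so $p_1\le1/2$.

(ii) Let $X\sim\mathcal U(0,1)$ and
$$\mathbb P^{Y|X=x}:=\Big(1-\sum_ip_i\Big)\,\mathcal U(0,1)+\sum_{i\ge1}p_i\,\delta_{2i+\sigma_ix}. \tag{2}$$
Then $Y$ is continuous. The summands live on disjoint intervals and their weights do not depend on $x$, so the contributions of different summands to $W$ cancel in pairs. What remains is $W=\operatorname{sgn}(X^*-X)\sum_i\sigma_ip_i^2=0$. ∎

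In (1), comparability is caused by a reflection. When the conditional distributions have finite support, an isometry is always present, but in general it acts on the probabilities.

**Theorem 2.2 (Revealing a hidden symmetry).** *Let $Y$ be continuous and stochastically comparable relative to $\mathbf X$. Suppose that almost surely $\kappa=\sum_{i=1}^kw_i\delta_{y_i}$, where $k<\infty$, $y_1<\dots<y_k$ and $w_i>0$ may all depend on $\mathbf X$. Then, up to a null set, the predictor space splits into countably many Borel sets, on each of which the following holds:*

(i) *$k$ is constant, and $w=(w_1,\dots,w_k)$ lies in a fixed linear subspace of dimension at most $k/2$.*

(ii) *For a fixed index set $I$, the vector $(w_i)_{i\notin I}$ is the image of $(w_i)_{i\in I}$ under a fixed linear Euclidean isometry, defined on the span of the latter vectors.*

*Proof.* Separating the $y_i$ by rational numbers gives countably many sets on which $k$ is constant and $y_1,\dots,y_k$ lie in fixed disjoint intervals.

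On any subset of positive probability of one of these sets, choose a subspace $L$ of minimal dimension that contains $w$ with positive probability, and keep the part $G$ where $w\in L$. By exhaustion, countably many disjoint sets $G$ of this kind cover almost everything. Given $\mathbf X\in G$, each proper subspace of $L$ contains $w$ with probability zero.

Condition on $\mathbf X,\mathbf X^*\in G$. Since $Y$ is continuous, $s_i:=\operatorname{sgn}(y_i^*-y_i)$ is almost surely nonzero, and
$$0=W=B_s(w,w^*),\qquad B_s(u,v):=\sum_is_iu_iv_i+\sum_{i<j}(u_iv_j-u_jv_i).$$
Choose a sign vector $\sigma$ that $s$ takes with positive probability.

If $B_\sigma$ did not vanish on $L\times L$, then $B_\sigma(w,\cdot)$ would almost surely be a nonzero functional on $L$. By independence, $B_\sigma(w,w^*)\ne0$ almost surely, a contradiction. Therefore
$$\sum_i\sigma_iv_i^2=B_\sigma(v,v)=0\qquad\text{for all }v\in L.$$
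With $I:=\{i:\sigma_i=1\}$, the vectors $(v_i)_{i\in I}$ and $(v_i)_{i\notin I}$ thus have the same norm. Both coordinate projections are consequently injective on $L$, which proves (i) and (ii). ∎

We now drop continuity. In [5, Example 2.6], a stochastically comparable predictor explains $1/16$ of the variance. The next result gives the optimal bound. Its proof applies the mean–median inequality of [7] to the difference of two responses.

**Theorem 2.3 (Bounding explainability).** *If $Y$ is stochastically comparable relative to $\mathbf X$, then $\xi(Y|\mathbf X)<1/2$ and, for $Y\in L^2$, $R^2(Y|\mathbf X)<1/2$. Neither constant can be lowered.*

*Proof.* Let $g$ be nondecreasing, with $g(Y)\in L^2$ non-degenerate. Write $m$ and $v$ for the conditional mean and variance of $g(Y)$ given $\mathbf X$.

Given $(\mathbf X,\mathbf X^*)$, the difference $D:=g(Y^*)-g(Y)$ is positive with probability at most $1/2$ and negative with probability at most $1/2$. Applying the Cauchy–Schwarz inequality to its positive and negative parts gives
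$$(m^*-m)^2\le\tfrac12\,\mathbb E(D^2\,|\,\mathbf X,\mathbf X^*),\qquad\text{that is,}\qquad (m^*-m)^2\le v+v^*. \tag{3}$$
Taking expectations yields $\operatorname{Var}(m)\le\mathbb E(v)$, so $R^2(g(Y)|\mathbf X)\le1/2$.

In the case of equality, (3) would be an equality for any two points of the support of $(m,v)$. Taking the same point twice gives $v=0$. Then $m$ is constant and $g(Y)$ is degenerate, which was excluded. The choices $g(y)=y$ and $g=\mathbf 1_{[y,\infty)}$ now prove the two strict bounds.

For sharpness, let $\mathbb P(X=1)=r=1-\mathbb P(X=0)$. Put $Y=0$ if $X=0$, and let $Y$ be uniform on $\{-r,1\}$ if $X=1$. Then $\Lambda=0$, while
$$\xi=\frac{1-r}{2-r},\qquad R^2=\frac{(1-r)^3}{(1-r)^3+(1+r)^2}.$$
Both tend to $1/2$ as $r\to0$. ∎

The missing bit remains visible when the response is recorded on an ordinal scale.

**Theorem 2.4 (Bounding the prediction of ordered categories).** *Let $Y$ be stochastically comparable relative to $\mathbf X$.*

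(i) *If $Z=h(Y)$ for a nondecreasing $h:\mathbb R\to\{1,\dots,n\}$, then every measurable $f$ satisfies*
$$\mathbb P(Z=f(\mathbf X))\le\tfrac12+(2-\sqrt2)\max_j\mathbb P(Z=j).$$
*The constant $2-\sqrt2$ is optimal.*

(ii) *If $Y$ takes exactly the values $1,\dots,n$, then the matrix $P:=(\mathbb P(Y'=j\,|\,Y=i))_{i,j}$ has rank at most $\lceil n/2\rceil$, and*
$$H(\mathbb P^Y)-H(Y|\mathbf X)\le\log_2\lceil n/2\rceil.$$
*Both bounds are attained for every $n\ge3$.*

*Proof.* (i) We may assume that $f$ takes values in $\{1,\dots,n\}$. Whenever $\pi_j:=\mathbb P(f(\mathbf X)=j)>0$, put
$$a_j:=\mathbb P(Z\le j\,|\,f(\mathbf X)=j),\qquad b_j:=\mathbb P(Z\ge j\,|\,f(\mathbf X)=j),\qquad q_j:=a_j+b_j-1.$$
Since $\pi_jq_j\le\mathbb P(Z=j)$,
$$2\,\mathbb P(Z=f(\mathbf X))-1=\sum_j\pi_j(2q_j-1)\le\max_j\mathbb P(Z=j)\sum_{j:\,q_j>1/2}\Big(2-\frac1{q_j}\Big). \tag{4}$$

For $i<j$, averaging $W=0$ over $\{f(\mathbf X)=i,\ f(\mathbf X^*)=j\}$ gives $a_ib_j\le1/2$. Also $a_jb_j\ge q_j$. Hence the intervals $(1/(2b_j),a_j)$ with $q_j>1/2$ are nonempty, disjoint and contained in $[1/2,1]$. Omitting the index, we claim that
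$$2-\frac1q\le\int_{1/(2b)}^{a}\max\{2,s^{-2}\}\,\mathrm ds .$$

If $a,b\ge1/\sqrt2$, the integral equals $2q+2-2\sqrt2$, and the claim reads $2q+1/q\ge2\sqrt2$, which is true. If $a<1/\sqrt2$, the integral equals $2b-1/a$. Since $qa\le a^2<1/2$, the claim then follows from
$$\frac1q-\frac1a=\frac{1-b}{qa}\ge2(1-b).$$
If $b<1/\sqrt2$, the integral equals $2a-1/b$, and the same argument applies.

The last sum in (4) is therefore at most $\int_{1/2}^1\max\{2,s^{-2}\}\,\mathrm ds=2(2-\sqrt2)$, as required.

For equality, let $X$ be uniform on $\{2,3\}$. Given $X$, let $Y=X$ with probability $1/\sqrt2$. Otherwise, let $Y=4$ if $X=2$ and $Y=1$ if $X=3$. Then $\Lambda=0$, $\mathbb P(Y=X)=1/\sqrt2$ and $\max_j\mathbb P(Y=j)=1/(2\sqrt2)$.

(ii) Regard $\kappa$ as a random vector in $\mathbb R^n$, and let $L$ be the span of its support. For the matrix $S:=(\operatorname{sgn}(j-i))_{i,j}$, comparability gives $SL\subseteq L^\perp$. Since $(Sv)_i-(Sv)_{i+1}=v_i+v_{i+1}$, the kernel of $S$ has dimension at most one. Thus $\dim L-1\le n-\dim L$, that is, $\dim L\le\lceil n/2\rceil$.

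The rows of $P$ lie in $L$, which proves the rank bound. The eigenvalues of $P$ have modulus at most one, so Jensen's inequality gives
$$H(\mathbb P^Y)-H(Y|\mathbf X)=\mathbb E\Big(\sum_i\kappa_i\log_2\frac{\kappa_i}{\mathbb P(Y=i)}\Big)\le\log_2\operatorname{tr}P\le\log_2\operatorname{rank}P.$$
Equality holds in both bounds if $X$ is uniform on $\{1,\dots,\lceil n/2\rceil\}$ and $Y$ equals $X$ or $n+1-X$ according to a fair coin. ∎

Two examples show how specific the above constraints are to stochastic comparability.

**Example 2.5 (More uncertainty need not allow stochastic comparability).** Let $Y$ be continuous and take exactly three values given $\mathbf X$. By Theorem 2.1, $\Lambda=0$ requires their probabilities to be the side lengths of a right triangle, such as $5/12$, $4/12$ and $3/12$. Every right triangle of perimeter one occurs. By Theorem 2.2, however, a single model can use only countably many of them outside a null set.

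If instead $Y$ takes $k$ equally likely values given $\mathbf X$, then $\Lambda=0$ is possible exactly for even $k$. For odd $k$, $W$ is almost surely an odd multiple of $k^{-2}$, so $\Lambda\ge k^{-4}$. Model (2) with alternating signs attains this value.

**Example 2.6 (Zero-explainability does not hide one bit).** Let $X$ have density $(\cos x+\sin x)/2$ on $(0,\pi/2)$. Given $X$, let $Y=\sin X$ with probability $\cos X/(\cos X+\sin X)$, and $Y=-\cos X$ otherwise.

Then $Y\sim\mathcal U(-1,1)$ and $\mathbb E(Y|X)=0$, so $R^2$ vanishes for both $Y$ and $F_Y(Y)$. The two conditional probabilities are almost surely unequal. Hence $H(Y|X)<1$ and $\mathbb P(Y=Y')>1/2$.

## 3 Intermediate value constraints on predictability

We turn to the main inequality. It is stated for a monotone coarsening of the response, so that it also covers ties and predictions at finite resolution. We write $x_+:=\max\{x,0\}$.

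**Theorem 3.1 (Trading uncertainty against separation).** *Let $h:\mathbb R\to\mathbb R$ be nondecreasing, and put*
$$Z:=h(Y),\qquad Z':=h(Y'),\qquad q:=\max_z\mathbb P(Z=z\,|\,\mathbf X),\qquad \rho:=\sum_z\mathbb P(Z=Z'=z)^2.$$
*Then*
$$\max\big\{2\,\mathbb P(Z=Z')-1,\ 1-H(Z|\mathbf X)\big\}\le\mathbb E\big((2q-1)_+^2\big)\le\sqrt{\tau+\rho}. \tag{5}$$
*In particular, every continuous $Y$ satisfies*
$$H(Y|\mathbf X)\ge1-\sqrt\Lambda,\qquad\mathbb P(Y=Y')\le\frac{1+\sqrt\Lambda}2. \tag{6}$$

*Proof.* The first inequality in (5) holds conditionally on $\mathbf X$. Let $(p_i)$ be the profile of $\nu:=\mathbb P^{Z|\mathbf X}$, so that $q=p_1$ and $\mathbb P(Z=Z'\,|\,\mathbf X)=\sum_ip_i^2$.

- If $q\le1/2$, then $\sum_ip_i^2\le1/2$ and $H(\nu)\ge1$. In either inequality, equality requires $\nu$ to be uniform on two points.
- If $q>1/2$, then $2\sum_ip_i^2-1\le2q^2+2(1-q)^2-1=(2q-1)^2$. Moreover, $H(\nu)$ is at least the binary entropy of $q$, which is at least $4q(1-q)=1-(2q-1)^2$; see [9].

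For the second inequality, we attach an interval to each conditional distribution and bound $W^2$ from below by a positive definite function of two intervals. Let $M$ be the smallest median of $\nu$, and define
$$a:=\nu((-\infty,M]),\qquad b:=\nu([M,\infty)),\qquad J:=\big(\log_2(1/b),\ \log_2(2a)\big),$$
with $J$ empty if $2ab\le1$. Since $a,b\in[1/2,1]$, we have $J\subseteq[0,1]$. Its length satisfies $2^{|J|}-1=(2ab-1)_+$.

The mass $q_0:=a+b-1$ of the median satisfies
$$2ab-1=2q_0-1+2(1-a)(1-b)=q_0^2-(1-a)^2-(1-b)^2. \tag{7}$$
If $q>1/2$, then $q_0=q$. With $\varphi(s):=(2^s-1)^2$, we therefore obtain
$$(2q-1)_+^2\le\varphi(|J|)\le q_0^4. \tag{8}$$

In a first step, we compare two independent intervals. Suppose that $M<M^*$. The events $Z\le M$ and $Z^*\ge M^*$ together imply $Y<Y^*$, so $W\ge2ab^*-1$. On the other hand, $J\cap J^*\subseteq(\log_2(1/b^*),\log_2(2a))$, so $2^{|J\cap J^*|}-1\le(2ab^*-1)_+$. By symmetry,
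$$\varphi(|J\cap J^*|)\le W^2\qquad\text{on }\{M\ne M^*\}. \tag{9}$$
On $\{M=M^*\}$, (8) gives
$$\varphi(|J\cap J^*|)\le q_0^2\,(q_0^*)^2\le\sum_z\nu(\{z\})^2\,\nu^*(\{z\})^2. \tag{10}$$
The expectation of the last sum is the probability that two independent copies of $(Z,Z')$ agree in all four coordinates, which is $\rho$. Thus $\mathbb E\varphi(|J\cap J^*|)\le\tau+\rho$.

In a second step, we expand
$$\varphi(s)=\sum_{n\ge2}c_ns^n,\qquad c_n=\frac{(2^n-2)(\ln2)^n}{n!}>0,\qquad\sum_{n\ge2}c_n=\varphi(1)=1.$$
Fubini's theorem, independence and Jensen's inequality give
$$\mathbb E\big(|J\cap J^*|^n\big)=\int_{[0,1]^n}\mathbb P(u_1,\dots,u_n\in J)^2\,\mathrm du\ge\big(\mathbb E|J|^n\big)^2. \tag{11}$$
A second use of Jensen's inequality, now with the weights $c_n$, yields
$$\mathbb E\varphi(|J\cap J^*|)\ge\sum_{n\ge2}c_n\big(\mathbb E|J|^n\big)^2\ge\Big(\sum_{n\ge2}c_n\,\mathbb E|J|^n\Big)^2=\big(\mathbb E\varphi(|J|)\big)^2. \tag{12}$$
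Together with (8), this proves (5).

For continuous $Y$ and $Z=Y$, we have $\rho=0$, and (6) follows from $\tau\le\Lambda$. In this case the right-hand side of (10) vanishes almost surely, so the inequality in (9) holds almost surely without restriction. ∎

If $Z$ records which of $n$ equally likely intervals contains $Y$, then $\rho\le1/n$, and hence $H(Z|\mathbf X)\ge1-\sqrt{\Lambda+1/n}$. So (5) also constrains models whose conditional distributions have no atoms.

Equality in (6) determines the conditional distributions on the rank scale, and it can be read off the Markov product.

**Theorem 3.2 (Characterizing minimal uncertainty).** *Let $Y$ be continuous, and put $t:=\sqrt\Lambda$, $V:=2F_Y(Y)-1$ and $V':=2F_Y(Y')-1$. These four conditions are equivalent:*

(a) $H(Y|\mathbf X)=1-t$.

(b) $\mathbb P(Y=Y')=(1+t)/2$.

(c) *$|V|$ perfectly depends on $\mathbf X$. Given $\mathbf X$, the sign of $V$ is determined if $|V|\le t$, and is a fair coin if $|V|>t$.*

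(d) *Given $V$, we have $V'=V$ if $|V|\le t$, and $V'$ is uniform on $\{-V,V\}$ if $|V|>t$.*

*Every $t\in[0,1]$ occurs.*

*Proof.* The function $F_Y$ is strictly increasing on a Borel set carrying $Y$. We may therefore assume that $Y=V\sim\mathcal U(-1,1)$. Clearly (c) implies (a) and (d), and (d) implies (b).

Assume (a) or (b), and use the notation of the preceding proof with $Z=Y$. Then equality holds throughout
$$t\le\mathbb E\big((2q-1)_+^2\big)\le\mathbb E\varphi(|J|)\le\sqrt{\mathbb E\varphi(|J\cap J^*|)}\le\sqrt{\mathbb E(W^2)}\le t. \tag{13}$$

Equality in the second inequality of (12) gives $\mathbb E|J|^2=\mathbb E|J|^3$, so $|J|\in\{0,1\}$ almost surely. The event $A:=\{|J|=1\}$ then has probability $t$. On $A$ we have $a=b=1$, so $\kappa$ is a point mass. On $A^c$, (8) gives $q\le1/2$, and equality in the first step of (13) forces $\kappa$ to be uniform on two points.

Next, (9) and (13) give $W^2=\varphi(|J\cap J^*|)$ almost surely, so $W=0$ on $A^c$. Since $Y^*$ is uniform on $(-1,1)$, we have $\mathbb E(W|\mathbf X)=-\mathbb E(Y|\mathbf X)$. On $A^c$, the two atoms of $\kappa$ are therefore symmetric about zero. In particular, $|Y|$ is a function of $\mathbf X$.

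Finally, on $A^c\cap A^*$ the identity $W=0$ means that $|Y^*|<|Y|$. So the values of $|Y|$ on $A$ lie almost surely below its values on $A^c$. As $|Y|\sim\mathcal U(0,1)$, it follows that $A=\{|Y|\le t\}$ up to a null set. This is (c).

To realize a given $t$, take $Y\sim\mathcal U(-1,1)$ and
$$X:=\begin{cases}Y,&|Y|\le t,\\ |Y|,&|Y|>t.\end{cases}$$
Then $|W|=1$ almost surely if $|Y|,|Y^*|\le t$, and $W=0$ otherwise. Since $X$ has no atoms, $\Lambda=t^2$, and (c) holds. ∎

For $t=0$, Theorem 3.2 singles out the conditional distributions of (1). For $t=1$, it returns the equivalence of perfect dependence and $Y=Y'$.

In these extremal models the best hit probability is also $(1+\sqrt\Lambda)/2$, which suggests that it might obey the same bound as $\mathbb P(Y=Y')$. It does not, even up to a constant factor in front of $\sqrt\Lambda$.

**Theorem 3.3 (Bounding the hit probability).** *Let $\lambda\in(0,1]$. Denote by $\Gamma(\lambda)$ the supremum of $\mathbb P(Y=f(\mathbf X))$ over all measurable $f$ and all $(\mathbf X,Y)$ with $Y$ continuous and $\Lambda(Y|\mathbf X)\le\lambda$. Then*
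$$\frac14\sqrt{\lambda\ln(e/\lambda)}\ \le\ \Gamma(\lambda)-\frac12\ \le\ 6\sqrt{\lambda\ln(e/\lambda)}.$$

*Proof.* For the upper bound, we use the notation of the proof of Theorem 3.1 with $Z=Y$. Put $m:=(2q-1)_+$ and $d(u):=\min\{u,1-u\}$. We first show that, on $\{m>0\}$,
$$m\le|J|\qquad\text{and}\qquad d(u)\le4|J|\quad\text{for all }u\in J. \tag{14}$$
The first claim follows from $|J|\ge\log_2(1+m)\ge m$.

For the second, we may assume $a\le b$, because exchanging $a$ and $b$ reflects $J$ about $1/2$. Put $r:=1-a$ and $l:=1-b$. Then $l\le r$ and $l+r=(1-m)/2$, so $r\ge(1-m)/4$. By (7),
$$2ab-1=m+2rl\ge m+\frac{(1-m)\,l}2\ge\frac{m+2l}4=\frac{2a-1}4.$$
Concavity of $s\mapsto\log_2(1+s)$ gives $4|J|\ge\log_2(2a)=\sup J$, which proves (14).

Now let
$$\eta:=\sqrt\lambda,\qquad \psi(u,v):=\frac{1}{\eta+\max\{d(u),d(v)\}}.$$
On $\{m>0\}$, (14) yields
$$\int_{J\times J}\psi\ \ge\ \frac{|J|^2}{\eta+4|J|}\ \ge\ \frac{|J|}4-\frac\eta{16}\ \ge\ \frac m4-\frac\eta{16}.$$
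The inequality between the outer terms also holds when $m=0$. Furthermore,
$$\int_{[0,1]^2}\psi^2=\int_0^{1/2}\frac{8s}{(\eta+s)^2}\,\mathrm ds\le8\ln\Big(1+\frac1{2\eta}\Big)\le4\ln(e/\lambda).$$
Since $\varphi(s)\ge(s\ln2)^2$, the identity in (11) and the almost sure version of (9) give
$$\int_{[0,1]^2}\mathbb P(u,v\in J)^2\,\mathrm du\,\mathrm dv\le\frac{\lambda}{(\ln2)^2}.$$
By Fubini's theorem and the Cauchy–Schwarz inequality,
$$\mathbb E(m)\le\frac\eta4+4\int_{[0,1]^2}\psi(u,v)\,\mathbb P(u,v\in J)\,\mathrm du\,\mathrm dv\le\Big(\frac14+\frac8{\ln2}\Big)\sqrt{\lambda\ln(e/\lambda)}.$$
The constant is below $12$, and $\mathbb P(Y=f(\mathbf X))\le\mathbb E(q)\le(1+\mathbb E(m))/2$. This proves the upper bound.

For the lower bound, we bias the sign in (1). Fix $s\in(0,1]$, and put $\ell:=\ln(1/s)$ and $\beta(x):=\min\{1,s/x\}$. Let $X\sim\mathcal U(0,1)$. Given $X$, let $Y=X$ with probability $(1+\beta(X))/2$, and $Y=-X$ otherwise. Then $Y$ is continuous.

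If $X<X^*$, the order of $Y$ and $Y^*$ is decided by the sign of $Y^*$, so $W=\beta(X^*)$. Hence
$$\Lambda=\int_0^12x\,\beta(x)^2\,\mathrm dx=s^2(1+2\ell),\qquad\mathbb P(Y=X)-\frac12=\frac{s(1+\ell)}2.$$
Choose $s$ such that $\Lambda=\lambda$. Then $\lambda\ge s^2$, so $\ln(e/\lambda)\le1+2\ell$, and
$$\sqrt{\lambda\ln(e/\lambda)}\le s(1+2\ell)\le4\Big(\mathbb P(Y=X)-\frac12\Big).$$
This proves the lower bound. ∎

Theorem 3.3 identifies the order of $\Gamma(\lambda)-1/2$, but we have not determined $\Gamma$ itself. For the Markov product the description is complete, as the last example shows.

**Example 3.4 (Inequality (6) is the only constraint).** We show that, for continuous $Y$, the pair $(\Lambda,\mathbb P(Y=Y'))$ fills the region
$$\Big\{(\lambda,\delta)\in[0,1]^2:\ \delta\le\frac{1+\sqrt\lambda}2\Big\}.$$

For $\lambda=1$, take $Y\sim\mathcal U(0,1)$, with $X=\min\{Y,\delta\}$ if $\delta>0$ and $X=\mathbf 1_{\{Y>1/2\}}$ if $\delta=0$.

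For $\lambda<1$, choose $n\ge2$ with $1-1/n\ge\lambda$, and divide $(0,1)$ into $n$ intervals of equal length. Let $U\sim\mathcal U(0,1)$. With probability $\theta$ put $\tilde U=U$, and otherwise draw $\tilde U$ uniformly from the interval containing $U$. Then $\lambda_\theta:=\Lambda(\tilde U|U)$ is a polynomial in $\theta\in[0,1]$, with $\lambda_\theta\ge1-1/n$ and $\lambda_1=1$.

Let $B$ be an independent Bernoulli variable with mean $t_\theta:=\sqrt{\lambda/\lambda_\theta}$, and set $\mathbf X:=(B,U)$. Put $Y=\tilde U$ if $B=1$, and $Y=\pm(1+\tilde U)$ with an independent fair sign if $B=0$. Then $W=0$ unless $B=B^*=1$. Consequently,
$$\Lambda(Y|\mathbf X)=t_\theta^2\,\lambda_\theta=\lambda,\qquad\mathbb P(Y=Y')=\theta^2\,\frac{1+t_\theta}2.$$
As $\theta$ runs through $[0,1]$, the latter probability moves continuously from $0$ to $(1+\sqrt\lambda)/2$.
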